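\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A linear-time approximation scheme for sums of pointwise minima of a few norm-like convex functions in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the global minimization, with relative error $\varepsilon$, of a sum of $N$ terms, each a pointwise minimum of at most $n$ nonnegative convex functions on $\R^d$. These functions are assumed to be \emph{norm-like}: $h(2x-y)\le\kappa(h(x)+h(y))$. Convex powers of norms of affine maps qualify, however badly conditioned.

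\smallskip\noindent\textbf{Algorithm.} For fixed $d,n,\kappa,\varepsilon$, a randomized method finds a $(1+\varepsilon)$-approximate global minimizer in $O(N)$ time. We count real arithmetic operations, function evaluations and convex subproblems involving at most $d+1$ terms. Convex constraints, if present, are met up to a relative enlargement $\varepsilon$. This gives linear-time approximation schemes for mixed linear regression and projective clustering on arbitrary real data, with a fixed number of models in fixed dimension. The hidden constant is doubly exponential in $d^2\log d$.

\smallskip\noindent\textbf{Geometry.} The method rests on a new centre theorem. Every finitely supported probability measure on $\R^d$ can be reweighted, with density bounded in terms of $d$ and $\delta$, so that a single point lies in $K+\delta(K-K)$ for every convex set $K$ of mass at least $\delta$. An approximate Helly theorem for unions of $n$ convex sets follows.
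\end{abstract}

\section{Introduction}

Van Dessel and Glineur \cite{VG} study the problem
\begin{equation}\label{smc}
F^*=\min_{x\in\X}\Big\{F(x):=\bar h(x)+\frac1N\sum_{s=1}^N h^{(s)}(x)\Big\},
\qquad h^{(s)}:=\min_{l\in[n_s]}h^{(s)}_l. \tag{SMC}
\end{equation}
Here $\X\subseteq\R^d$ is nonempty, closed and convex, and the \emph{main function} $\bar h$ and the \emph{components} $h_l^{(s)}$ are convex. We write $[m]=\{1,\dots,m\}$ and $n=\max_s n_s$. The model covers clustering, facility location, and regression with several models or with clipped losses.

\paragraph{Goals}
In these applications $N$ counts data points and is much larger than $d$ and $n$. The global methods of \cite{VG} enumerate $\prod_s n_s$ selections of components, or use $\sum_s n_s$ binary variables. The local method, relaxed alternating minimization (\texttt{r-AM}), scales well, but its guarantee is criticality. The authors report that they could not extend to \eqref{smc} the seeding of \cite{Ding}, which has a proven approximation ratio for a special case with strongly convex components. We seek a point whose value is within a factor $1+\varepsilon$ of $F^*$, at a cost linear in $N$ and independent of any conditioning of the data.

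\paragraph{Norm-like components}
Our structural hypothesis is a weak triangle inequality.

\begin{assumption}\label{A1}
For a known $\kappa\ge1$, the main function and the components are convex functions $h:\R^d\to[0,\infty)$ such that
\begin{equation}\label{normlike}
h(2x-y)\le\kappa\,\big(h(x)+h(y)\big)\qquad\forall x,y\in\R^d.
\end{equation}
\end{assumption}

Inequality \eqref{normlike} is preserved by sums, nonnegative scaling and affine substitution. It holds for nonnegative constants, for the Huber loss ($\kappa=9$), and for $\|Ax-b\|^q$ with any norm, any matrix and $q\ge1$ ($\kappa=3^q$). If $h$ satisfies it and $h\le\tilde h\le ch$, then $\tilde h$ satisfies it with constant $c\kappa$. Hence it holds for quantile losses, and for $H-\min H$ when $H$ is smooth and strongly convex. It fails for the hinge loss. The piecewise-linear regression model of \cite{VG} is not covered either.

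\paragraph{Difficulty}
The usual route to near-linear time is a \emph{coreset}: a few weighted terms that approximate $F$ everywhere within a factor $1\pm\varepsilon$. Coresets need not exist here, for a reason found by Har-Peled \cite{HP}. Take a large $R$ and
\begin{equation}\label{hyperbola}
h^{(s)}(u,v)=\min\{R^{-s}|u|,\,R^{s}|v|\},\qquad y_s=(R^s,R^{-s}).
\end{equation}
At $y_s$, the $s$-th term equals $1$ and the others add up to at most $2/(R-1)$. Thus no term can be dropped. Yet the origin, which lies outside the convex hull of the $y_s$, is at least as good as every $y_s$ on every term. We will show that an approximate version of such a point always exists.

\paragraph{Motivation}
This leads to the following question.
\begin{center}
\emph{Can \eqref{smc} be solved globally, to any fixed relative accuracy, in time linear in $N$?}
\end{center}
We answer it positively for norm-like components and fixed $d$, $n$ and $\kappa$. For a convex set $K$, let
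\[
K^{\delta}:=K+\delta(K-K)=\{(1+\delta)a-\delta b\mid a,b\in K\}.
\]
If $K$ is centrally symmetric, $K^\delta$ is its dilate by $1+2\delta$ about its centre. If $K$ is an affine subspace, $K^\delta=K$.

\begin{theorem}[Linear-time approximation scheme]\label{main}
Let Assumption \ref{A1} hold, let $0<\varepsilon\le1$, and suppose that convex subproblems involving at most $d+1$ components can be solved at unit cost (Assumption \ref{A2}). A randomized algorithm returns $\hat x\in\X^{\varepsilon}$ such that, with probability at least $3/4$,
\[
F(\hat x)\le(1+\varepsilon)F^*.
\]
It uses at most $CN$ operations, including at most $C\sqrt N$ subproblems, where
\[
C=\exp\big((2dn\kappa/\varepsilon)^{O(d^2)}\big).
\]
The same holds if the average over $s$ in \eqref{smc} is replaced by the maximum.
\end{theorem}

For unconstrained problems, or under linear equality constraints, $\hat x$ is feasible.

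\subsection{Related work}

Liu and Jiang \cite{LJ} solve certain clipped problems exactly for $d\le2$. Barratt, Angeris and Boyd \cite{BAB} give heuristics and mixed-integer formulations, which \cite{VG} extends. Ding et al.\ \cite{Ding} generalize \texttt{k-means++} to terms $\min_l H^{(s)}(x_l)$ with $H^{(s)}$ smooth and strongly convex. Their ratio is of order $\log n$ times the squared condition number. Unlike ours, their method remains efficient when $d$ and $n$ grow.

Linear-time approximation schemes are known for $k$-means and $k$-median with fixed $k$ \cite{KSS}. Clipped linear regression with a single model can be reduced to polylogarithmically many rows in fixed dimension \cite{CWW}.

The closest line of work concerns \emph{projective clustering}, where $n$ affine subspaces of dimension $j$ are fitted to $N$ points. Near-linear schemes exist for lines \cite{APV,FFS}. Har-Peled \cite{HP} showed that coresets fail for covering points by two slabs in $\R^3$. He solved that case separately and left more slabs open. Edwards and Varadarajan \cite{EV} and Varadarajan and Xiao \cite{VX} obtained near-linear schemes for all fixed $n$ and $j$, provided that the coordinates are polynomially bounded integers. For real data, Deshpande et al.\ \cite{DRVW} give a least-squares scheme in which the exponent of $N$ grows with $n$, $j$ and $1/\varepsilon$. We know of no earlier scheme for real data and general $n,j$ in which this exponent is an absolute constant.

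Our algorithm borrows Clarkson's sampling and reweighting \cite{Cl}. Solving trimmed problems on samples is also standard \cite{FL}, and converting a boosted vote into a single solution is a theme of \cite{BHMZ}. The new ingredient is the centre theorem that makes this conversion possible for nonconvex terms. It is a relative of Rado's centrepoint theorem \cite{Rado}, which concerns convex sets of mass above $d/(d+1)$. The picture behind it owes much to P\'or's Ramsey theorem on rapidly growing vector sequences \cite{Por}, which our proof does not use.

\subsection{Contributions}
\begin{itemize}
\item First, we prove the centre theorem and deduce an approximate Helly theorem for unions of convex sets (Section \ref{sec:centre}).
\item Second, we prove Theorem \ref{main} (Section \ref{sec:alg}).
\item Third, we remove the integrality assumption of \cite{EV,VX} from projective clustering in fixed dimension and obtain linear time. For least squares, one singular value decomposition extends this to any ambient dimension (Section \ref{sec:proj}).
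\item Finally, we show that \eqref{normlike} and the enlargement of $\X$ are needed under the randomized Exponential Time Hypothesis. We also show that exact deterministic minimization can require $n^N-1$ subproblems when $d=1$ (Section \ref{sec:limits}).
\end{itemize}

\subsection{Preliminaries}

Constants hidden in $O(\cdot)$ are absolute unless parameters are declared fixed. A \emph{slab} is a set $\{|f|\le\omega\}$ with $f$ affine and $\omega\ge0$. Besides Helly's theorem, we use two classical facts.
\begin{itemize}
\item[(F1)] \cite{VC} For $0<\rho\le1/2$ there is an integer $m=(2d/\rho)^{O(1)}$ with the following property. Every finitely supported probability measure on $\R^d$ has a \emph{$\rho$-approximation}: a list of $m$ points of its support whose empirical measure differs from it by at most $\rho$ on every intersection of at most $d+1$ slabs.
\item[(F2)] \cite{Ma} The empirical distribution function of $m$ independent draws is uniformly within $\theta$ of the true one, except with probability at most $2e^{-2m\theta^2}$.
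\end{itemize}

In Section \ref{sec:alg} we add $\bar h$ to every component and take $\bar h=0$. This changes neither $F$ nor $\kappa$. Arithmetic operations, random draws and evaluations of a component have unit cost, as do calls to the following oracle.

\begin{assumption}\label{A2}
The value $F^*$ is attained at some $x^*$. Given at most $d+1$ components $h_j$ and numbers $a_j>0$, an oracle returns the minimizer of least Euclidean norm of
\begin{equation}\label{oracle}
\min_{x\in\X}\ \max_j\ a_j\big(\bar h(x)+h_j(x)\big).\tag{Oracle}
\end{equation}
Such minima are attained for any number of components. An empty maximum is $0$.
\end{assumption}

Attainment is automatic if $\X$ is compact. Under \eqref{normlike} it is also automatic if $\X$ is polyhedral, because every direction of recession is a direction of constancy \cite[Theorem 27.3]{Ro}. If $\X=\R^d$ and the functions are semialgebraic of bounded complexity, \eqref{oracle} has bounded size. It then takes constant time in the usual real-number model with root extraction.

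\section{A centre theorem}\label{sec:centre}

For $i\in[d]$, a \emph{residual of order $i$} is an affine function $g(x)=x_i+\varphi(x_1,\dots,x_{i-1})$. We call $\{|g|\le\omega\}$ an \emph{$i$-slab of width $\omega$}. For a finite set $J\subset\R^d$, define
\[
W_i(J):=\min_{g\text{ of order }i}\ \max_{y\in J}|g(y)|,\qquad W_i(\emptyset)=0.
\]
This is a linear program, and we fix a minimizer $g_{i,J}$ by a deterministic rule. The width $W_i$ is monotone under inclusion. Helly's theorem in the $i$-dimensional space of coefficients gives
\begin{equation}\label{helly}
W_i(J)=\max\{W_i(J')\mid J'\subseteq J,\ |J'|\le i+1\}.
\end{equation}
For finite sets $C_1,\dots,C_d$, the triangular system $g_{i,C_i}(z)=0$, $i\in[d]$, has a unique solution, denoted by $z(C_1,\dots,C_d)$.

\begin{theorem}[Centre]\label{centre}
For $d\ge1$ and $0<\delta\le1/2$ there are
\[
\eta=\exp\big(-(d/\delta)^{O(d^2)}\big),\qquad M=(d/\delta)^{O(d)}
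\]
with the following property. For every finitely supported probability measure $\mu$ on $\R^d$, there are a probability measure $\nu\le\mu/\eta$ and a point $z$ such that
\begin{equation}\label{centreprop}
K\text{ convex and }\nu(K)\ge\delta\quad\Longrightarrow\quad z\in K^\delta.
\end{equation}
Moreover, $z=z(C_1,\dots,C_d)$ for some sets $C_i\subseteq\supp\mu$ of at most $M$ points each.
\end{theorem}

\subsection{Rationale}

On the line, one wants $\nu$ to be spread over many scales around $z$. An interval of mass $\delta$ then meets several scales, so it is long compared with its distance to $z$. Such scales can be found by zooming in on $\mu$ and taking a sample at each level.

In higher dimension, a single zoom need not suit all coordinates. Along the points $y_s$ of \eqref{hyperbola}, one coordinate contracts while the other expands. We therefore zoom in such a way that, in each coordinate, the samples contract either forwards or backwards.

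Throughout the proof,
\[
\gamma=\frac{\delta}{2d},\qquad \Lambda=\Big\lceil\frac{3d}{\delta}\Big\rceil,\qquad
\rho=\frac{\gamma^{d+1}}4,\qquad L=\Big\lceil\frac1\rho\Big\rceil,\qquad M=Lm,
\]
where $m$ is given by (F1). We also put $\eta_0=(\rho/\Lambda^2)^{d(M+1)^{d+1}}$ and $\eta=\eta_0\gamma^d/2$. These values have the sizes claimed in Theorem \ref{centre}.

\subsection{Nested samples}

We will choose lists $B_1,\dots,B_L$ of $m$ points each. Let $B$ be their disjoint union, and say that the members of $B_k$ have \emph{level} $k$. Subsets of $B$ are counted with multiplicity. For $J\subseteq B$, we write $J_{<k}$, $J_{\le k}$ and $J_{\ge k}$ for the members of $J$ with the indicated levels.

\begin{lemma}\label{nested}
There are sets $\supp\mu\supseteq A_1\supseteq\dots\supseteq A_L$ with $\mu(A_L)\ge\eta_0$, and $\rho$-approximations $B_k$ of $\mu_k:=\mu(\cdot\mid A_k)$, such that for all $i$, $k$ and $J\subseteq B_{<k}$,
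\begin{equation}\label{stable}
W_i(J)<\Lambda W_i(A_k)\ \Longrightarrow\
\text{every $i$-slab of width $\Lambda W_i(J)$ has $\mu_k$-mass below $\rho$.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the levels before $k$ are built. Start from $A=A_{k-1}$, where $A_0=\supp\mu$. As long as \eqref{stable} fails for $A$ and some $(i,J)$, cut the offending slab into $\Lambda^2$ parallel $i$-slabs of width $W_i(J)/\Lambda$. Intersect $A$ with the one that carries most of its mass. This keeps a fraction at least $\rho/\Lambda^2$ of the mass.

From then on, $\Lambda W_i(A)\le W_i(J)$, also at all later levels. So each pair $(i,W_i(J))$ causes at most one cut during the whole construction. In particular the loop stops. We then set $A_k=A$ and choose $B_k$ by (F1).

By \eqref{helly}, subsets of $B$ give at most $d(M+1)^{d+1}$ pairs $(i,W_i(J))$. Hence $\mu(A_L)\ge\eta_0$.
\end{proof}

\subsection{Forward and backward chains}

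A \emph{chain} is a family of sets totally ordered by inclusion.

\begin{lemma}\label{chains}
There are a level $k_0$ and an intersection $P$ of at most $d$ slabs such that $Y=B_{\le k_0}\cap P$ has at least $\gamma^dM$ members and the following property. For each $i\in[d]$ there is a chain $\mathcal C_i$ of subsets of $Y$, with $Y\in\mathcal C_i$, such that every $J\subseteq Y$ admits $C\in\mathcal C_i$ with
\begin{equation}\label{chain}
W_i(C)\le W_i(J)/\Lambda,\qquad |J\setminus C|\le\gamma|Y|.
\end{equation}
\end{lemma}

\begin{proof}
Call $J\subseteq B$ \emph{$i$-thin} if $W_i(J)<\Lambda W_i(A_k)$ for every level $k$ that $J$ meets. Subsets of an $i$-thin set are $i$-thin.

Start from $Y=B$. Suppose that, for some $i$, the set $Y$ is not $i$-thin but has an $i$-thin subset $J$ with $|J|>\gamma|Y|$. Let $k$ be the last level that $J$ meets, and replace $Y$ by
\[
\{y\in Y_{\le k}\mid |g_{i,J}(y)|\le W_i(J)\}.
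\]
This set contains $J$. It is $i$-thin because $W_i(A_k)$ is nonincreasing in $k$. Repeat while possible. Each $i$ is used at most once, so the final $Y$ has the stated form and size. Now fix $i$ and $J\subseteq Y$.

\emph{Case 1: $Y$ is not $i$-thin.} Let $\mathcal C_i=\{Y_{\ge k}\mid k\in[L+1]\}$. Let $k$ be the first level with $W_i(A_k)\le W_i(J)/\Lambda$, or $k=L+1$ if there is none. The set $C=Y_{\ge k}$ is empty or lies in $A_k$, which gives the first inequality in \eqref{chain}. By the choice of $k$, the set $J\setminus C=J_{<k}$ is $i$-thin. Since the replacements have stopped, it has at most $\gamma|Y|$ members.

\emph{Case 2: $Y$ is $i$-thin.} Let $\mathcal C_i=\{Y_{<k}\mid k\in[L+1]\}$. Take $C=Y_{<k}$, with $k$ the largest index such that $W_i(Y_{<k})\le W_i(J)/\Lambda$. It exists because $Y_{<1}=\emptyset$.

Consider a level $k'>k$ that $Y$ meets. Thinness gives $W_i(Y_{<k'})<\Lambda W_i(A_{k'})$, so \eqref{stable} applies to $Y_{<k'}$. Maximality of $k$ gives $W_i(J)<\Lambda W_i(Y_{<k'})$. Hence $J$ lies in a slab of $\mu_{k'}$-mass below $\rho$, and $|J\cap B_{k'}|\le2\rho m$. Level $k$ itself contributes at most $m\le\rho M$ members. Therefore
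\[
|J\setminus C|\le3\rho M\le\gamma^{d+1}M\le\gamma|Y|.\qedhere
\]
\end{proof}

\subsection{Construction of the centre}

Let $C_i$ be the smallest member of $\mathcal C_i$ with more than $(i-1)\gamma|Y|$ elements, and put $z=z(C_1,\dots,C_d)$.

\begin{lemma}\label{induct}
Let $0\le i\le d$ and let $f$ be an affine function of $x_1,\dots,x_i$. If $|f|\le\omega$ at more than $i\gamma|Y|$ members of $Y$, then $|f(z)|\le(1+3/\Lambda)^i\omega$.
\end{lemma}

\begin{proof}
We use induction on $i$. For $i=0$, the function is constant. For $i\ge1$, we may assume that $f$ involves $x_i$ and, after scaling, that it is a residual of order $i$.

Let $J=\{y\in Y\mid |f(y)|\le\omega\}$, so that $W_i(J)\le\omega$. Take $C$ as in \eqref{chain}. Then $|J\cap C|>(i-1)\gamma|Y|$. Consequently $C\supseteq C_i$ and $W_i(C_i)\le W_i(C)\le\omega/\Lambda$. It follows that
\[
|f-g_{i,C}|\le(1+1/\Lambda)\omega\ \text{ on }J\cap C,
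\qquad
|g_{i,C}-g_{i,C_i}|\le2\omega/\Lambda\ \text{ on }C_i.
\]
Both differences depend only on $x_1,\dots,x_{i-1}$, and both sets have more than $(i-1)\gamma|Y|$ members. Apply the induction hypothesis to each difference, add the bounds, and use $g_{i,C_i}(z)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{centre}]
Call a slab $\{|f|\le\omega\}$ \emph{remote} if $|f(z)|>(1+2\delta)\omega$. We have $(1+3/\Lambda)^d\le e^\delta\le1+2\delta$. By Lemma \ref{induct}, a remote slab therefore contains at most $d\gamma|Y|=\delta|Y|/2$ members of $Y$.

Let $\tilde\nu=\frac1L\sum_{k\le k_0}\mu_k(\,\cdot\cap P)$, and let $\nu$ be $\tilde\nu$ normalized to mass one. Put $\zeta=|Y|/M\ge\gamma^d$, so that $\rho\le\delta\zeta/8$. If $S$ is a slab or $\R^d$, then (F1) gives
\[
\big|\tilde\nu(S)-|Y\cap S|/M\big|\le\rho.
\]
Hence $\tilde\nu(\R^d)\ge15\zeta/16$. Together with $\tilde\nu\le\mu/\eta_0$, this gives $\nu\le\mu/\eta$. Moreover, every remote slab $S$ satisfies
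\[
\nu(S)\le\frac{\delta\zeta/2+\delta\zeta/8}{15\zeta/16}<\delta.
\]

Finally, let $K$ be convex with $\nu(K)\ge\delta$, and let $Z=\conv(K\cap\supp\nu)$. If $z\notin Z^\delta$, separation gives a linear function $f$ with $f(Z)=[a,b]$ and $f(z)>b+\delta(b-a)$. The slab $\{a\le f\le b\}$ is then remote and has mass at least $\delta$, a contradiction. So $z\in Z^\delta\subseteq K^\delta$.
\end{proof}

\subsection{A Helly theorem for unions of convex sets}

Unions of two intervals have no finite Helly number. The exact theorems of \cite{AK,Mat} therefore restrict the complexity of all intersections in the family. After enlarging the convex pieces, no such restriction is needed.

\begin{corollary}\label{hellycor}
For $d,n\ge1$ and $0<\varepsilon\le1$ there is $H=\exp((2dn/\varepsilon)^{O(d^2)})$ with the following property. Let $U_s=\bigcup_{l\in[n]}K_{s,l}$, $s\in[N]$, be unions of convex subsets of $\R^d$. If any $H$ or fewer of them have a common point, then
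\[
\bigcap_{s\in[N]}\ \bigcup_{l\in[n]}K_{s,l}^{\varepsilon}\ne\emptyset.
\]
\end{corollary}

\begin{proof}
Choose a common point for each subfamily of size at most $H$, and replace each piece by the convex hull of the chosen points it contains. The pieces are now compact. Take $\eta$ for $\delta=\varepsilon/(2n)$. Choose $H>d$, of the stated size, such that $(1+nH)^de^{-\eta(H-d)/2}<1$.

Let $w$ be a distribution on $[N]$. We claim that some point belongs to sets $U_s$ of total weight at least $1-\eta/2$. Suppose not, and draw $H$ sets independently from $w$. One can select a piece of each so that the selected pieces intersect. By Helly's theorem, the least-norm point of this intersection is already the least-norm point of an intersection of at most $d$ of them. There are at most $(1+nH)^d$ ways to name these draws and pieces. For each way, the resulting point belongs to all the other drawn sets with probability at most $e^{-\eta(H-d)/2}$. A union bound contradicts the choice of $H$.

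By the minimax theorem, some finitely supported $\mu$ has $\mu(U_s)\ge1-\eta/2$ for every $s$. Theorem \ref{centre} gives $\nu(U_s)\ge1/2$. So one piece of each $U_s$ has $\nu$-mass at least $1/(2n)\ge\delta$, and its enlargement contains $z$.
\end{proof}

\section{Reweighted trimming}\label{sec:alg}

\subsection{Rationale}

If a small fraction of the terms may be ignored, a sample suffices to find a good point. The ignored terms may be arbitrarily large at that point, so we increase their weights and start again. After a number of rounds independent of $N$, each term has been ignored only $O(d)$ times. None of the iterates needs to be good for $F$, but their centre is.

\subsection{$x$-updates}

The next lemma needs nonnegative convex components and Assumption \ref{A2}, but not \eqref{normlike}.

\begin{lemma}[Trimmed step]\label{trim}
Let $w$ be a positive probability vector on $[N]$, and let $\alpha,\delta\in(0,1/2]$. One can compute $x\in\X$ and $D\subseteq[N]$ with $w(D)\le\alpha$ such that, with probability at least $1-\alpha/4$,
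\begin{equation}\label{trimmed}
\sum_{s\notin D}h^{(s)}(x)\le\frac{1+\delta}{1-\delta}\,NF^*.
\end{equation}
The cost is $O(nN)+(dn/\delta)^{O(d)}\alpha^{-3d-6}$, and the second term bounds the number of oracle calls. For the maximum objective, \eqref{trimmed} is replaced by $\max_{s\notin D}h^{(s)}(x)\le F^*$.
\end{lemma}

\begin{proof}
Put $\theta=\alpha\delta/4$, $m_1=\lceil(d+1)/\theta^2\rceil$, $\bar c=\lceil1/(\delta\theta)\rceil$ and $S=NF^*$. The value $S$ is used only in the analysis.

\emph{Candidates.} Draw $m_1$ indices independently from $w$. Consider all sets of at most $d+1$ triples $(s,l,c)$ with $s$ drawn, $l\in[n_s]$ and $c\in[\bar c]$. For each set, call \eqref{oracle} on the functions $h_l^{(s)}/(cw_s)$. The answers form a list $\mathcal L$ of at most $(1+m_1n\bar c)^{d+1}$ points.

\emph{One candidate is good.} Let $\sigma_s$ index a component that attains $h^{(s)}(x^*)$, and put $f_s=h^{(s)}_{\sigma_s}/w_s$. Define $c_s=1+\lfloor f_s(x^*)/(\delta S)\rfloor$, or $c_s=1$ if $S=0$. Since $\sum_sw_sf_s(x^*)=S$, we have
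\begin{equation}\label{levels}
f_s(x^*)\le\delta Sc_s,\qquad \sum_sw_s\,\delta Sc_s\le(1+\delta)S,\qquad w\{s\mid c_s>\bar c\}\le\theta.
\end{equation}
The last bound is Markov's inequality.

To an index $s$ with $c_s\le\bar c$, attach the convex constraint $f_s(x)\le\lambda c_s$ on $(\lambda,x)\in[0,\infty)\times\X$. To other indices attach a vacuous constraint. Every finite list of constraints has a unique feasible point that minimizes $(\lambda,\|x\|_2)$ lexicographically. The strictly better points of $[0,\infty)\times\X$ form a convex set. By Helly's theorem in $\R^{d+1}$, at most $d+1$ of the constraints exclude this set, and these already determine the optimum.

Let $(\lambda^\circ,x^\circ)$ be the optimum for the drawn indices. Then $x^\circ\in\mathcal L$, and $\lambda^\circ\le\delta S$ by \eqref{levels}. Among $m_1+1$ constraints, at most $d+1$ are violated by the optimum of the others. By symmetry, the constraints violated by $(\lambda^\circ,x^\circ)$ therefore have expected weight at most $(d+1)/(m_1+1)\le\theta^2$. With probability at least $1-\theta$, their weight is at most $\theta$.

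In that event, let $D^\circ$ consist of these indices and those with $c_s>\bar c$. Then \eqref{levels} gives
\begin{equation}\label{good}
w(D^\circ)\le2\theta,\qquad \sum_{s\notin D^\circ}h^{(s)}(x^\circ)\le(1+\delta)S.
\end{equation}

\emph{Selection.} Define
\[
G_x(u)=w\{s\mid h^{(s)}(x)>uw_s\},\qquad R_a(x)=\int_0^\infty\big(G_x(u)-a\big)_+\,du.
\]
By \eqref{good}, $R_{2\theta}(x^\circ)\le(1+\delta)S$. Let $\hat G_x$ and $\hat R_a$ be the empirical versions for $m_2=\lceil\theta^{-2}\ln(2|\mathcal L|/\theta)\rceil$ fresh draws from $w$. By (F2), with probability at least $1-\theta$, we have $|\hat G_x-G_x|\le\theta$ everywhere for all $x\in\mathcal L$. Choose $x\in\mathcal L$ minimizing $\hat R_{3\theta}$. Then
\[
R_{4\theta}(x)\le\hat R_{3\theta}(x)\le\hat R_{3\theta}(x^\circ)\le R_{2\theta}(x^\circ)\le(1+\delta)S.
\]

Let $u_0\ge0$ be least with $G_x(u_0)\le\alpha$, and set $D=\{s\mid h^{(s)}(x)>u_0w_s\}$. Thus $w(D)\le\alpha$ in every run. For $u<u_0$ we have $G_x(u)>4\theta/\delta$, so
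\[
R_{4\theta}(x)\ge(1-\delta)\int_0^{u_0}G_x(u)\,du\ge(1-\delta)\sum_{s\notin D}h^{(s)}(x).
\]
This proves \eqref{trimmed}, with failure probability at most $2\theta\le\alpha/4$.

\emph{Cost.} We have $|\mathcal L|\le(dn/\delta)^{O(d)}\alpha^{-3d-3}$. Each value of $\hat R_{3\theta}$ takes $O(nm_2\log m_2)$ operations. Preparing the sampler and finding $u_0$ by weighted selection take $O(nN)$ operations.

\emph{Maximum objective.} Use $f_s=h^{(s)}_{\sigma_s}$ and $c_s=1$, with unscaled oracle calls, and let $G_x(u)=w\{s\mid h^{(s)}(x)>u\}$. The same argument gives $G_{x^\circ}(F^*)\le\theta$. Choose $x\in\mathcal L$ for which the least $u\ge0$ with $\hat G_x(u)\le2\theta$ is smallest. This $u$ is at most $F^*$, so $G_x(F^*)\le3\theta\le\alpha$. Hence $u_0\le F^*$, and we take $D=\{s\mid h^{(s)}(x)>u_0\}$.
\end{proof}

\subsection{$w$-updates}

Let $\delta=\varepsilon/(4\kappa+2n+6)$, take $\eta$ and $M$ from Theorem \ref{centre}, and set
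\[
r=6d+12,\qquad T=\Big\lceil\frac{r}{\delta\eta}\Big\rceil,\qquad
\beta=\big\lceil(3N)^{1/r}\big\rceil,\qquad \alpha=\frac1{T\beta}.
\]

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Give every term weight $1$.
\item For $t=1,\dots,T$, obtain $(x_t,D_t)$ from Lemma \ref{trim} with the normalized weights. Then multiply the weights of the terms in $D_t$ by $\beta$.
\item Let $Z=\conv\{x_1,\dots,x_T\}$. Form all points $z(C_1,\dots,C_d)$ with $C_i\subseteq\{x_1,\dots,x_T\}$ and $|C_i|\le M$. Among those in $Z^\delta$, return one with the smallest value of $F$.
\end{enumerate}

\begin{lemma}\label{rare}
Every index belongs to fewer than $r$ of the sets $D_1,\dots,D_T$.
\end{lemma}

\begin{proof}
Each round multiplies the total weight by at most $1+\beta\alpha=1+1/T$. The final total is thus below $3N\le\beta^r$. An index that belongs to $j$ of the sets has final weight $\beta^j$.
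\end{proof}

\subsection{Approximation guarantee}

\begin{proof}[Proof of Theorem \ref{main}]
With probability at least $1-T\alpha/4\ge3/4$, inequality \eqref{trimmed} holds in every round.

Apply Theorem \ref{centre} to the uniform measure on $x_1,\dots,x_T$. Write $\nu_t$ for the mass of $x_t$, shared equally among coinciding iterates, so that $\nu_t\le1/(\eta T)$. Since $\nu(Z)=1$, the centre $z$ lies in $Z^\delta$. It is therefore one of the points compared in step 3. In particular, the algorithm always returns a point of $Z^\delta\subseteq\X^\varepsilon$, and it suffices to bound $F(z)$.

Let $h$ be a component, and consider the convex set
\[
K=\{x\mid(1+2\kappa\delta)h(x)<h(z)\}.
\]
If $\nu(K)\ge\delta$, then \eqref{centreprop} gives $a,b\in K$ with $z=(1-\delta)a+\delta(2a-b)$. Convexity and \eqref{normlike} yield
\[
h(z)\le(1-\delta)h(a)+\delta\kappa\big(h(a)+h(b)\big)
\le(1+2\kappa\delta)\max\{h(a),h(b)\}<h(z).
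\]
This is impossible, so $\nu(K)<\delta$.

Fix a term $s$. By Lemma \ref{rare}, the rounds with $s\in D_t$ have $\nu$-mass at most $r/(\eta T)\le\delta$. Apply the preceding paragraph to each component of this term. On a set of rounds of mass at least $1-(n+1)\delta$, we obtain
\begin{equation}\label{dominate}
s\notin D_t\qquad\text{and}\qquad h^{(s)}(z)\le(1+2\kappa\delta)\,h^{(s)}(x_t).
\end{equation}
Average over $t$ with weights $\nu_t$ and sum over $s$. Since the terms are nonnegative,
\[
\big(1-(n+1)\delta\big)NF(z)
\le(1+2\kappa\delta)\sum_t\nu_t\sum_{s\notin D_t}h^{(s)}(x_t)
\le(1+2\kappa\delta)\frac{1+\delta}{1-\delta}NF^*.
\]
Consequently,
\[
F(z)\le\frac{F^*}{1-(2\kappa+n+3)\delta}=\frac{F^*}{1-\varepsilon/2}\le(1+\varepsilon)F^*.
\]
For the maximum objective, one round satisfying \eqref{dominate} gives $h^{(s)}(z)\le(1+2\kappa\delta)F^*$ for each $s$.

It remains to count operations. We have $\alpha^{-3d-6}\le(2T)^{3d+6}\sqrt{3N}$, so step 2 has the stated cost. Step 3 examines at most $(T+1)^{dM}$ points. Each needs $d$ linear programs on at most $M$ points, a membership test in $Z^\delta$, and $O(nN)$ operations to evaluate $F$. The programs and the test take $(TM)^{O(d)}$ operations by enumeration. The bounds on $\eta$ and $M$ now give the stated constant $C$.
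\end{proof}

\begin{remark}[Initializing \texttt{r-AM}]
Suppose that $\X$ is affine. Start \texttt{r-AM} with all weight on components that are active at $\hat x$. Its bi-convex objective is then at most $F(\hat x)$ after the first step, and it always bounds $F$ from above. Under the safeguard of \cite{VG}, this objective is nonincreasing. Every iterate therefore inherits the ratio $1+\varepsilon$.
\end{remark}

\section{Applications and limits}

\subsection{Mixed and clipped regression}

Given $(a_s,b_s)\in\R^p\times\R$, thresholds $\lambda_s\in[0,\infty]$ and an integer $q\ge1$, consider
\[
\min_{x_1,\dots,x_n\in\R^p}\ \sum_{s=1}^N\min\Big\{\lambda_s,\ \min_{l\in[n]}|\langle a_s,x_l\rangle-b_s|^q\Big\},
\]
where an infinite threshold is omitted. Theorem \ref{main} applies with $d=np$, at most $n+1$ components per term, and $\kappa=3^q$. For fixed $p,n,q,\varepsilon$, it gives a $(1+\varepsilon)$-approximation in $O(N)$ time with no assumption on the data.

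For the model of \cite{Ding}, it gives ratio $1+\varepsilon$ for their optimality gap, in linear time when the dimension, the number of centres, the condition number and $\varepsilon$ are fixed.

\subsection{Projective clustering}\label{sec:proj}

Given $a_1,\dots,a_N\in\R^p$, we seek affine subspaces $E_1,\dots,E_n$ of dimension $j<p$ that minimize
\begin{equation}\label{pc}
\sum_s\min_l\dist(a_s,E_l)^q\qquad\text{or}\qquad\max_s\min_l\dist(a_s,E_l).
\end{equation}
Distances are Euclidean and $q\ge1$ is an integer. For $j=p-1$, the second problem asks to cover the points by $n$ slabs of least width.

\begin{corollary}
For fixed $p,n,q,\varepsilon$, either problem in \eqref{pc} can be approximated within $1+\varepsilon$, with probability at least $3/4$, in $O(N)$ time on arbitrary real input. For the sum with $q=2$ and unrestricted $p$, it suffices to compute one singular value decomposition with the associated changes of coordinates, and to perform $C(n,j,\varepsilon)N$ further operations.
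\end{corollary}

\begin{proof}
Fix a finite family of $j$-dimensional linear subspaces, depending only on $p,j,\varepsilon$, with the following property. Every $j$-dimensional subspace is the graph of a linear map $V\to V^\perp$ of norm at most $\varepsilon$, for some $V$ in the family. A sufficiently fine net of the Grassmannian will do.

For $V$ in the family, a linear map $G:V\to V^\perp$ and $c\in V^\perp$, let $E=\{v+Gv+c\mid v\in V\}$. With $\Pi$ the orthogonal projection onto $V$, put
\[
e(a)=\|a-\Pi a-G\Pi a-c\|_2.
\]
This is the distance from $a$ to one point of $E$. It vanishes on $E$ and is $(1+\|G\|)$-Lipschitz in $a$. Hence
\[
\dist(a,E)\le e(a)\le(1+\|G\|)\dist(a,E).
\]

As a function of $(G,c)$, the quantity $e(a)$ is the norm of an affine map. For every $n$-tuple from the family, replace distances by $e$ and apply Theorem \ref{main} without constraints, in dimension $d=n(j+1)(p-j)$. The new objective always dominates the true one. For one tuple, its optimum is at most $(1+\varepsilon)^q$ times the true optimum. Return the best answer and rescale $\varepsilon$.

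For the last statement we use the following theorem of Feldman, Schmidt and Sohler \cite{FSS}. Let $a'_s$ be the projection of $a_s$ onto the span of the leading $O(J/\varepsilon^2)$ singular vectors of the data. For every nonempty set $U$ contained in a $J$-dimensional linear subspace,
\[
\sum_s\big(\dist(a'_s,U)^2+\|a_s-a'_s\|_2^2\big)
\quad\text{is within a factor }1\pm\varepsilon\text{ of}\quad
\sum_s\dist(a_s,U)^2.
\]
Take $J=n(j+1)$. For the projected points, optimal affine subspaces can be chosen inside their span or a $j$-dimensional space containing it. The first statement applies there, and we again rescale $\varepsilon$.
\end{proof}

\subsection{Limits}\label{sec:limits}

Without \eqref{normlike}, one can still apply Lemma \ref{trim} with uniform weights, $\alpha=1/(2N)$ and $\delta=\varepsilon/3$. Then $D$ is empty. This gives a \emph{feasible} $(1+\varepsilon)$-approximation for arbitrary nonnegative convex components in $(2dnN/\varepsilon)^{O(d)}$ operations. The next result shows that, in this generality, the exponent must grow with $d$.

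\begin{proposition}\label{eth}
Assume the randomized Exponential Time Hypothesis. For no computable $f$ can a feasible $2$-approximation of \eqref{smc} be found in time $f(d)I^{o(d)}$, where $I$ is the input length. This holds for each of the following classes, with $n=4$:
\begin{itemize}
\item[(i)] $\X=\R^d$, the components are hinge functions, and $\bar h$ is a sum of hinge functions;
\item[(ii)] $\X$ is a polytope, the components are absolute values of linear functions, and $\bar h=0$.
\end{itemize}
\end{proposition}

Thus neither \eqref{normlike} nor the enlargement of $\X$ can simply be removed from Theorem \ref{main}. The proof is in Appendix \ref{app:eth}.

The condition $\varepsilon>0$ is needed as well. Van Dessel and Glineur argue that enumeration is optimal in the worst case, using instances with $d\ge N$. We prove this, up to one call, for $d=1$. Here a \emph{call} may minimize over $\X$ any closed convex function of $x$, $\bar h(x)$ and the component values that is nondecreasing in all arguments but $x$. It returns the least-norm minimizer and all function values there.

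\begin{proposition}\label{exact}
Let $d=1$, $\X=[0,1]$, $n\ge2$ and $\kappa=6$. Any deterministic method that accesses the functions only through calls, and returns an exact minimizer on every instance satisfying Assumption \ref{A1}, needs at least $n^N-1$ calls in the worst case.
\end{proposition}

The proof is in Appendix \ref{app:exact}.

\section{Conclusion}

For norm-like components and fixed $d,n,\kappa,\varepsilon$, unconstrained instances of \eqref{smc} can be solved globally within a factor $1+\varepsilon$ in linear time, although they may have no coreset. The reason is that many points, each good on most terms, can be merged into one point that is good for the whole sum.

Our constant is far too large for computation, and we report no experiments. The main open question is whether $\log(1/\eta)$ in Theorem \ref{centre} can be made polynomial in $d/\delta$. It would also be useful to know whether centres of ordinary \texttt{r-AM} runs make good restarts in practice.

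\appendix

\section{Proof of Proposition \ref{eth}}\label{app:eth}

Under the hypothesis, $k$-cliques in graphs on $[m]$ cannot be detected in time $f(k)m^{o(k)}$ \cite{CHKX}. We adapt Chan's reduction to box coverage \cite{Chan}. Create one term for each $1\le i<j\le k$ and each ordered pair $(a,b)\in[m]^2$ that is not an edge, including $a=b$.

(i) Let $\bar h(x)=\sum_i\dist(x_i,[1,m])$ and use the terms
\[
\min\{(x_i-a+1)_+,\ (a+1-x_i)_+,\ (x_j-b+1)_+,\ (b+1-x_j)_+\}.
\]
A clique gives a zero of $F$. Conversely, round a zero of $F$ to the nearest integers. The result is a clique, since a missing edge would make one term at least $1/2$. A $2$-approximation decides whether $F^*=0$.

(ii) Let $R=3N$. Constrain each pair $(u_i,v_i)$, $i\in[k]$, to $\conv\{(R^{2a},R^{-2a})\mid a\in[m]\}$, and use the terms
\[
\min\{R^{-2a}|u_i|,\ R^{2a}|v_i|,\ R^{-2b}|u_j|,\ R^{2b}|v_j|\}.
\]
A clique gives $F^*\le R^{-2}$. At any feasible point we have $u_iv_i\ge1$, and we can choose $a_i\in[m]$ with $R^{2a_i-1}\le u_i\le R^{2a_i+1}$. If there is no clique, some $(a_i,a_j)$ is not an edge, and its term is at least $1/R$. Then $F^*\ge1/(RN)=3R^{-2}$. A feasible $2$-approximation distinguishes the two cases.

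Both reductions have polynomial bit length and $d\le2k$. \qed

\section{Proof of Proposition \ref{exact}}\label{app:exact}

Let $P_s$ be the piecewise affine interpolant of $x^2$ at the nodes $n^{-s}\mathbb Z$. For $s\ge1$, put $\Delta=n^{1-s}$ and $\tau(x)=\dist(x,2\Delta\mathbb Z)$. The function $P_{s-1}-P_s$ is even and $\Delta$-periodic. On $[0,\Delta]$, it is the minimum of $n$ affine functions $\ell_1,\dots,\ell_n$ with slopes in $[-\Delta,\Delta]$. Therefore
\[
2P_{s-1}-P_s=\min_{l\in[n]}\,(P_{s-1}+\ell_l\circ\tau).
\]
Each function on the right is convex. Indeed, its breakpoints lie in $\Delta\mathbb Z$, where the slope of $P_{s-1}$ rises by $2\Delta$ and that of $\ell_l\circ\tau$ drops by at most $2\Delta$.

Take $h^{(s)}=2^{-s}(2P_{s-1}-P_s)$ and $\bar h(x)=(2^{-N}x^2-x)/N$. The sum telescopes, and on $[0,1]$,
\[
F(x)=\frac{2^{-N}}N\big(x^2-P_N(x)\big).
\]
This function has $n^N$ identical valleys, one in each cell of the finest grid. Let $J$ be the closed middle half of a cell. In $\bar h$, replace $x^2$ on $J$ by the maximum of its tangents at the ends of $J$. The main function stays convex, and all minimizers of the modified instance lie in $J$.

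To meet Assumption \ref{A1}, extend all these functions from $[0,1]$ to convex Lipschitz functions on $\R$. Then add $\psi(x)=c(|x|+|x-1|)$ to each, which shifts the objectives by a constant on $\X$. For large $c$, each function lies between $\psi/2$ and $3\psi/2$. As $\psi$ satisfies \eqref{normlike} with constant $2$, we may take $\kappa=6$.

Suppose that the method makes at most $n^N-2$ calls on the unmodified instance. Its answers and its output then miss some interval $J$. Near each answer, the corresponding subproblem is unchanged by the modification on $J$. By convexity, that answer remains a global minimizer, and it remains the one of least norm. The method thus has the same run on the modified instance and returns a point outside $J$, which is not optimal. \qed

\end{document}
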